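# Tight Facility–Penalty Tradeoffs for the Metric Multilevel Facility Location Problem with Linear/Submodular Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the factor on the penalty can be when approximating the metric $k$-level facility location problem with penalties. An $(a,\kappa,b)$-approximation costs at most $aF^*+\kappa C^*+bP^*$, where $F^*,C^*,P^*$ are the facility, connection and penalty costs of any solution. For monotone submodular penalties given by a value oracle, every $k$, $1<b\le2$ and $\delta>0$, we give a polynomial-time $(\varphi(b)+\delta,28b,b)$-approximation, where
$$\varphi(b)=1+\tfrac12\sum_{i\ge1}\max\{0,\;b-2^i(b-1)\}.$$
No algorithm with polynomially many oracle queries attains a constant $a<\varphi(b)$, even for $n$ clients on a line and $\kappa=n^{o(1)}$. For $b=1$, the best value of $\max\{a,\kappa\}$ in this model is $(1\pm o(1))\ln n/\ln\ln n$. In contrast, linear penalties admit an $(e+\delta,3,1)$-approximation for every $k$.

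**Keywords:** Multilevel facility location problem · Submodular function · Lagrangian multiplier preserving algorithm · Value oracle

## 1 Introduction

Facility location with penalties models a planner who may decline customers that are too expensive to reach.

In the $k$-level facility location problem ($k$-LFLP), a set $\mathcal D$ of $n$ clients and disjoint nonempty facility sets $\mathcal F^1,\dots,\mathcal F^k$ lie in a metric space with distances $c$. Several of them may share a location. Opening facility $i$ costs $f_i\ge0$. A *path* $p=(i_1,\dots,i_k)$ has $i_\ell\in\mathcal F^\ell$, and opening it means opening all its facilities. Its length is $|p|=\sum_{\ell<k}c_{i_\ell i_{\ell+1}}$, and client $j$ pays $c_{jp}=c_{ji_1}+|p|$ to use it. A solution of the $k$-LFLP with penalties rejects a set $S\subseteq\mathcal D$ at cost $h(S)$ and connects every other client to an open path. Its cost is the sum of its facility, connection and penalty costs.

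The penalty is *linear* if $h(S)=\sum_{j\in S}q_j$ with $q_j\ge0$. It is *submodular* if $h$ is a nondecreasing submodular function with $h(\emptyset)=0$, given by a value oracle. All numbers are rationals of polynomial length.

Aardal et al. [1] gave a 3-approximation for the $k$-LFLP. For $k=1$, the optimal ratio $1.463\ldots$ was recently attained [11, 17]. With linear penalties, Byrka et al. [4] obtained ratios below 3 for each fixed $k$. For general $k$, Li et al. [15] presented ratio 3 for linear penalties and $3.314$ for submodular penalties. A ratio of $2.9444$ for submodular penalties and constant $k$ is reported in [20]. By this measure the two kinds of penalties look much alike.

These guarantees multiply the penalty by the same factor as the network cost, and so say little when the penalty dominates. We ask whether this can be avoided, and whether the answer depends on the kind of penalty. Extending the bifactor notion used in [15], we call an algorithm an *$(a,\kappa,b)$-approximation* if its total (expected) cost is at most
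$$aF^*+\kappa C^*+bP^*$$
for every feasible solution with facility cost $F^*$, connection cost $C^*$ and penalty $P^*$. Running an $(a,a,1)$-approximation with penalty $ah$ gives a solution with $F+C+aP\le a\cdot\mathrm{OPT}$. Thus $b=1$ is the Lagrangian multiplier preserving (LMP) property.

For linear penalties and $k=1$, constant LMP factors underlie the algorithms for outliers in [6, 14]. Larger constants for general $k$ can be obtained through the path reduction of [2]; see also the 6-approximation for outliers in [12]. For submodular penalties, the random threshold method of [16] yields $a=\kappa=O(\log(1/\varepsilon))$ at $b=1+\varepsilon$. We know of no earlier lower bound for this tradeoff.

Our contribution is as follows. Write $t^+=\max\{t,0\}$, and for $b>1$ let
$$\varphi(b)=1+\frac12\sum_{i\ge1}\bigl(b-2^i(b-1)\bigr)^+=\max_{L=0,1,2,\dots}\Bigl\{b\Bigl(1+\frac L2\Bigr)-(b-1)2^L\Bigr\}.\tag{1}$$
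The expressions agree because $b-2^i(b-1)$ decreases in $i$. For example, $\varphi(2)=1$, $\varphi(4/3)=4/3$, $\varphi(8/7)=12/7$, and $\varphi(1+\varepsilon)=\frac12\log_2(1/\varepsilon)+O(1)$ for $0<\varepsilon\le1$.

- For submodular penalties and $1<b\le2$, the infimum of the facility factors achievable with a constant connection factor is exactly $\varphi(b)$, for every $k$ (Theorems 5 and 8).
- For submodular penalties, the optimal LMP factor is $(1\pm o(1))\ln n/\ln\ln n$ (Theorems 6 and 8).
- For linear penalties there is an $(e+\delta,3,1)$-approximation, and hence an LMP 3-approximation, for every $k$ (Theorem 10). This strengthens the guarantee $(3,3,3)$ of [15], though not its ordinary ratio.

The algorithms can be run deterministically in time polynomial in $1/\delta$ and the input size, with $k$ part of the input. The lower bounds hold for randomized algorithms with unlimited time and polynomially many value queries.

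The lower bound uses the hierarchical instances of Fotakis [9] and the hiding technique of Svitkina and Fleischer [19]. The closest earlier result is that of Böhm et al. [3], who used such instances to show that the facility location cost is a factor $\Omega(\log n/\log\log n)$ away from every submodular function. That result is structural and involves no penalties. Elmachtoub et al. [8] proved an oracle lower bound for a different problem, in which the opening costs are submodular.

Section 2 gives the relaxation. Sections 3 and 4 contain the algorithms and lower bounds for submodular penalties, and Sect. 5 treats linear penalties.

## 2 Convex Relaxation for the Multilevel Facility Location Problem with Penalties

We replace the path relaxation of [1, 15] by one with a single layer of opening variables. It rests on the forest structure of solutions (cf. [2, 4]) and the usual rounding for constrained shortest paths.

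Fix $\eta\in(0,1]$, and let $f_{\min}$ be the least positive opening cost. The *budgets* are $0$ and the numbers $f_{\min}(1+\eta)^s$, $s=0,1,\dots$, up to the first that is at least $\sum_if_i$. If all opening costs vanish, $0$ is the only budget. A *hub* $u$ is a pair of a *root* $r_u\in\mathcal F^k$ and a budget $B$. Its price is $g_u=(1+\eta)B$.

For $B>0$, round every opening cost down to a multiple of $\eta B/k$, and let $\mathcal P_u$ be the set of paths ending at $r_u$ whose rounded opening cost is at most $B$. For $B=0$, take the paths of opening cost zero ending at $r_u$. Thus $\mathcal P_u$ contains every path to $r_u$ of opening cost at most $B$, and each of its paths costs at most $g_u$ to open. Discard the hubs with $\mathcal P_u=\emptyset$.

Let $d_{ju}=\min_{p\in\mathcal P_u}c_{jp}$, attained by the path $p(j,u)$, and let $p(u)$ be a shortest path in $\mathcal P_u$. Dynamic programming over facilities and rounded costs finds these paths in polynomial time. Since $|p(u)|\le d_{j'u}$ for every client $j'$, the triangle inequality gives, for all $j,j',u$,
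$$c_{jr_u}\le d_{ju},\qquad c_{j,p(u)}\le c_{jr_u}+2d_{j'u},\qquad c_{j,p(j',u)}\le c_{jj'}+d_{j'u}.\tag{2}$$

Let $h'(z)=\int_0^1h(\{j:z_j>t\})\,dt$ be the Lovász extension of $h$. For nonnegative weights $(a,\kappa,b)$, consider
$$\begin{aligned}\min\ &a\sum_ug_uy_u+\kappa\sum_{j,u}d_{ju}x_{ju}+b\,h'(z)\\ \text{s.t. }&\sum_ux_{ju}+z_j=1,\quad z_j\ge0,&&\forall j,\\ &0\le x_{ju}\le y_u\le1,&&\forall j,u.\end{aligned}\tag{3}$$
The function $h'$ is the support function of the polymatroid of $h$, so the ellipsoid method with greedy separation solves (3) in polynomial time [10].

**Lemma 1.** *For every feasible solution of the $k$-LFLP with penalties, the value of (3) is at most $(1+\eta)^2aF^*+\kappa C^*+bP^*$.*

*Proof.* If nobody is served, take $x=0$, $y=0$ and $z=1$. Otherwise, let each open facility below level $k$ point to its successor on a shortest open route through the remaining levels. The pointers form disjoint trees rooted in $\mathcal F^k$. A served client loses nothing by following the pointers from its first facility.

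For each tree, set $y_u=1$ for the hub formed by its root and the least budget that covers the opening cost of the whole tree. These hubs have total price at most $(1+\eta)^2F^*$. Every path of the tree belongs to $\mathcal P_u$, so assigning each served client to the hub of its tree costs at most $C^*$ in total. Finally, let $z$ be the indicator vector of the rejected set. ∎

For an optimal solution $(x,y,z)$ of (3), write
$$\bar F=\sum_ug_uy_u,\qquad \bar C=\sum_{j,u}d_{ju}x_{ju},\qquad \bar P=h'(z),\qquad x_j=1-z_j.$$
The *mass* of a set $A$ of hubs is $y(A)=\sum_{u\in A}y_u$. Define the *ball* $N_j(t)=\{u:d_{ju}\le t\}$. As in the filtering method of [18], for $0<\theta\le x_j$ let $\rho_j(\theta)$ be the least $t$ with $\sum_{u\in N_j(t)}x_{ju}\ge\theta$. Then
$$y\bigl(N_j(\rho_j(\theta))\bigr)\ge\theta,\qquad\sum_j\int_0^{x_j}\rho_j(\theta)\,d\theta=\bar C.\tag{4}$$

The next lemma is the standard random threshold argument (cf. [16]).

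**Lemma 2.** *Let $b\ge1$, let $\theta$ be uniform on $(1-1/b,1]$, and let $S_\theta=\{j:x_j<\theta\}$. Then $\mathbb E\,h(S_\theta)\le b\bar P$ and $\mathbb E\sum_{j\notin S_\theta}\rho_j(\theta)\le b\bar C$.*

*Proof.* We have $S_\theta=\{j:z_j>1-\theta\}$, and $\theta$ has density $b$. Apply the definition of $h'$ and (4). ∎

## 3 Multilevel Facility Location Problem with Submodular Penalties

### 3.1 Penalty Factor Greater than One

After rejecting $S_\theta$, one can serve the other clients by scaling $y$ by $1/\theta$. This gives the facility factor $\mathbb E[1/\theta]=b\ln\frac b{b-1}$. The estimate is wasteful, because a metric cannot split into well-separated clusters of mass exactly $\theta$ for all $\theta$ at once. To exploit this, we first replace the balls by a laminar family without losing any mass. We then solve the resulting extremal problem exactly.

The first step selects the heaviest balls first, an idea from clustering with outliers [5, 6].

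**Lemma 3.** *One can construct in polynomial time a laminar family $\mathcal L$ of sets of hubs with the following property. For every client $j$ and $0<\theta\le x_j$, some $A\in\mathcal L$ satisfies $y(A)\ge\theta$ and $c_{j,p(u)}\le28\rho_j(\theta)$ for all $u\in A$.*

*Proof.* Let $d_{\min}$ be the least positive $d_{ju}$, if there is one. The *scales* are $0,d_{\min},4d_{\min},16d_{\min},\dots$, up to the first that is at least $\max d_{ju}$. Start with all singletons and process the scales in increasing order. We maintain the following invariant: before scale $R$, any two hubs in a common member have roots at distance at most $R$.

At scale $R$, scan the clients with $N_j(R)\neq\emptyset$ in nonincreasing order of $y(N_j(R))$. Select $j$ if its distance to every client already selected at this scale exceeds $3R$. For a selected $j$, let $A_j$ be the union of the maximal old members that meet $N_j(R)$. Then $A_j\supseteq N_j(R)$.

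If an old member meets both $N_j(R)$ and $N_{j'}(R)$, then $c_{jj'}\le3R$ by (2) and the invariant. Hence the sets $A_j$ are disjoint, and adding them keeps the family laminar. All roots of hubs in $A_j$ are within $2R$ of $j$, and so within $4R$ of each other. This restores the invariant. By induction, every hub in $A_j$ also lies in a ball of radius at most $R$ around some client.

Given $j$ and $\theta$, choose a scale $R$ with $\rho_j(\theta)\le R\le4\rho_j(\theta)$. Some client $j'$ selected at this scale, possibly $j$ itself, has $c_{jj'}\le3R$ and
$$y(A_{j'})\ge y(N_{j'}(R))\ge y(N_j(R))\ge\theta.$$
Each $u\in A_{j'}$ has $c_{jr_u}\le5R$, and $d_{j''u}\le R$ for some client $j''$. By (2), $c_{j,p(u)}\le7R\le28\rho_j(\theta)$. ∎

The second step is a variant of the classical recurrence that charges each merge to its smaller part.

**Lemma 4.** *Consider a laminar family on a finite set $V$ with masses $y\ge0$. Let $\nu(\theta)$ be the largest number of pairwise disjoint members of mass at least $\theta$. If $b>1$ and $\theta$ is uniform on $(1-1/b,1]$, then $\mathbb E\,\nu(\theta)\le\varphi(b)\,y(V)$.*

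*Proof.* Write $\varphi=\varphi(b)$. For $m\in[0,1]$ let
$$\pi(m)=\Pr[\theta\le m]=(1-b+bm)^+,\qquad\Psi(m)=\sum_{i\ge1}2^{i-1}\pi(2^{-i}m).$$
The sum has finitely many nonzero terms. Both functions are convex and vanish at $0$, and
$$\Psi(m)=\pi(m/2)+2\Psi(m/2),\qquad\pi(1)=1,\qquad1+\Psi(1)=\varphi.\tag{5}$$
By convexity, $\pi(m)+\Psi(m)\le\varphi m$ on $[0,1]$.

Assume $V\ne\emptyset$. Adding members cannot decrease $\nu$. We may therefore assume that the family is a binary tree with root $V$ and singleton leaves, in which each internal member is the disjoint union of its two children. For a member $A$ of mass $m$, define $\nu_A$ using only the members contained in $A$, and let $I(A)=\mathbb E\,\nu_A(\theta)$. We prove by induction that
$$I(A)\le\pi(m)+\Psi(m)\quad\text{if }m\le1,\qquad\quad I(A)\le\varphi m\quad\text{always}.$$

For a singleton, $I(A)=\Pr[\theta\le m]$, and both claims hold. Otherwise let the children $A_1,A_2$ have masses $m_1\le m_2$. Then
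$$I(A)=I(A_1)+I(A_2)+\Pr[m_2<\theta\le m].$$

*Case 1: $m\le1$.* By induction,
$$I(A)\le\pi(m)+\bigl[\pi(m_1)+\Psi(m_1)+\Psi(m-m_1)\bigr].$$
The bracket is convex in $m_1\in[0,m/2]$. By (5) it equals $\Psi(m)$ at both endpoints, so it is at most $\Psi(m)$.

*Case 2: $m>1$ and $m_2\ge1$.* The probability term vanishes, so $I(A)\le\varphi m_1+\varphi m_2$.

*Case 3: $m_2<1<m$.* By induction,
$$I(A)\le1+\pi(m_1)+\Psi(m_1)+\Psi(m_2).$$
The point $(m_1,m_2)$ lies in the triangle with vertices $(0,1)$, $(\frac12,\frac12)$ and $(1,1)$. By (5), the right side equals $\varphi\cdot(m_1+m_2)$ at each vertex. It is convex, so it is at most $\varphi\cdot(m_1+m_2)$ throughout the triangle. ∎

**Algorithm 1**

**Step 1.** Choose $\eta$ with $(1+\eta)^2\varphi(b)\le\varphi(b)+\delta$. Solve (3) with weights $(\varphi(b),28b,b)$.

**Step 2.** Construct the family $\mathcal L$ of Lemma 3.

**Step 3.** Draw $\theta$ uniformly from $(1-1/b,1]$ and reject $S_\theta$.

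**Step 4.** Let $\mathcal L_\theta$ consist of the inclusion-minimal sets in $\{A\in\mathcal L:y(A)\ge\theta\}$. In each of them choose a hub $u$ of least price and open $p(u)$.

**Step 5.** Connect each remaining client to its cheapest open path.

The outcome depends only on which of the numbers $x_j$ and $y(A)$, $A\in\mathcal L$, are at least $\theta$. We can therefore list all outcomes and keep the best.

**Theorem 5.** *For rational $b\in(1,2]$ and $\delta>0$, Algorithm 1 is a $(\varphi(b)+\delta,28b,b)$-approximation for the $k$-LFLP with submodular penalties.*

*Proof.* For $j\notin S_\theta$, the set given by Lemma 3 contains a member of $\mathcal L_\theta$. Hence $j$ pays at most $28\rho_j(\theta)$. By Lemma 2, the expected connection and penalty costs total at most $28b\bar C+b\bar P$.

For $\tau\ge0$ let $V_\tau=\{u:g_u>\tau\}$. The facility cost is at most
$$\sum_{A\in\mathcal L_\theta}\min_{u\in A}g_u=\int_0^\infty\bigl|\{A\in\mathcal L_\theta:A\subseteq V_\tau\}\bigr|\,d\tau.$$
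The members of $\mathcal L_\theta$ are pairwise disjoint. Applying Lemma 4 to the members of $\mathcal L$ contained in $V_\tau$ bounds the expectation by
$$\varphi(b)\int_0^\infty y(V_\tau)\,d\tau=\varphi(b)\bar F.$$
The expected total cost is thus at most the value of (3), and Lemma 1 completes the proof. ∎

### 3.2 Penalty Factor One

Since $\varphi(b)\to\infty$ as $b\to1$, the case $b=1$ needs another bound. We cluster each scale separately and arrange that a hub is charged at only about $\log_\lambda n$ scales, where $\lambda\ge2$ is an integer parameter.

**Algorithm 2**

**Step 1.** Let $a=\lceil\log_\lambda n\rceil+5$ and $\eta=1/(3a)$. Solve (3) with weights $(a,4\lambda,1)$.

**Step 2.** Put $d'_{ju}=d_{ju}+g_u/(\lambda n)$, and define $N'_j$, $\rho'_j$ and $d'_{\min}$ from $d'$ as before. Use the scales $0,d'_{\min},\lambda d'_{\min},\lambda^2d'_{\min},\dots$, up to the first that is at least $\max d'_{ju}$.

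**Step 3.** At each scale $R$, scan the nonempty balls $N'_j(R)$ in nonincreasing order of mass. Select each ball that is disjoint from those already selected at this scale. Fix a hub of least price in every selected ball.

**Step 4.** Draw $\theta$ uniformly from $(0,1]$ and reject $S_\theta$.

**Step 5.** For each $j\notin S_\theta$, let $R_j$ be the least scale that is at least $\rho'_j(\theta)$. Take the first ball $N'_{j'}(R_j)$ selected at that scale which meets $N'_j(R_j)$, and let $u$ be its fixed hub. Open $p(j',u)$ and connect $j$ to it.

Again there are only polynomially many outcomes, and we can keep the best.

**Theorem 6.** *Algorithm 2 is a $(\log_\lambda n+7,\,4\lambda,\,1)$-approximation for the $k$-LFLP with submodular penalties. For $\lambda=\lceil\ln n/(\ln\ln n)^2\rceil$, the first two factors are at most $(1+o(1))\ln n/\ln\ln n$.*

*Proof.* By (2), client $j$ pays at most $3R_j$. Since $\sum_jx_{ju}\le ny_u$, we have $\sum_{j,u}d'_{ju}x_{ju}\le\bar C+\bar F/\lambda$. Also $R_j\le\lambda\rho'_j(\theta)$. Hence (4), applied to $d'$, gives
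$$\mathbb E\sum_{j\notin S_\theta}R_j\le\lambda\bar C+\bar F.$$

Consider a selected ball $N$ of scale $R$ with fixed hub $u$. It opens at most one path, of cost at most $g_u$. If $g_u\le R$, charge the path to a client that chooses this ball in Step 5. These charges total at most $\sum_jR_j$.

If $g_u>R$, then every $v\in N$ satisfies $R<g_v\le\lambda nR$. The ball is at least as heavy as the ball of any client choosing it, so it is chosen only when $\theta\le y(N)$. Its expected cost is therefore at most $g_uy(N)\le\sum_{v\in N}g_vy_v$. The selected balls of one scale are disjoint, and at most $\lceil\log_\lambda n\rceil+1$ scales lie in $[g_v/(\lambda n),g_v)$. These balls thus contribute at most $(\lceil\log_\lambda n\rceil+1)\bar F$.

Together with Lemma 2, the expected total cost is at most
$$(\lceil\log_\lambda n\rceil+1)\bar F+4(\lambda\bar C+\bar F)+\bar P,$$
which is the value of (3). Now apply Lemma 1 and $(1+\eta)^2a\le a+1\le\log_\lambda n+7$. ∎

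## 4 Lower Bounds for Submodular Penalties

We build many copies of a tree of clients on the real line. The penalty function hides one branch in each copy, and a good solution serves exactly these branches. An algorithm that cannot find them must, at each depth, either serve almost every node or pay the full penalty.

Fix integers $\Delta\ge2$, $L\ge0$, $\Lambda\ge2\Delta$ and $M\ge1$, and a number $\sigma\in(0,1]$ such that $\sigma M$ is an integer. For $0\le i\le L$, the set $V_i$ of *nodes of depth $i$* consists of the strings $v=(v_0,\dots,v_i)$ with $v_0\in\{0,\dots,M-1\}$ and $v_1,\dots,v_i\in\{0,\dots,\Delta-1\}$. Under the prefix order, the nodes form $M$ complete $\Delta$-ary trees.

Place $v\in V_i$ at the point $2\sum_{t\le i}v_t\Lambda^{-t}$ and put $\Lambda^i$ clients there. This gives at most $2M(\Delta\Lambda)^L$ clients. At each leaf, put a first-level facility of cost 1 and a free facility of every other level.

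All descendants of $v\in V_i$ lie in an interval that starts at $v$ and has length
$$\frac{2(\Delta-1)}{\Lambda-1}\Lambda^{-i}\le\frac{2\Delta}{\Lambda}\Lambda^{-i}\le\Lambda^{-i}.$$
Distinct siblings of depth $t$, where the roots count as siblings, are at least $2\Lambda^{-t}$ apart. Their intervals are therefore at least $\Lambda^{-t}$ apart. This gives two properties.

*Property 1.* Serving all clients of $v$ at a leaf below $v$ has connection cost at most $2\Delta/\Lambda$.

*Property 2.* Serving all clients of $v$ through first-level facilities that are not below $v$ has connection cost at least 1.

For $S\subseteq\mathcal D$, let $S_i\subseteq V_i$ be the set of nodes that have a client in $S$. Choose one leaf in each tree, uniformly and independently. Let $T_i$ be the set of depth-$i$ nodes on the branches to the chosen leaves. Put $w_0=1$ and $w_i=\Delta^i-\Delta^{i-1}$ for $i\ge1$, and define
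$$h_0(S)=\sum_{i=0}^L\frac{w_i}\sigma\min\{|S_i|,\ \sigma M\},$$
$$h_T(S)=\sum_{i=0}^L\frac{w_i}\sigma\min\bigl\{|S_i|,\ \sigma M,\ |S_i\cap T_i|+(1-\Delta^{-i}+\sigma)\sigma M\bigr\}.$$

Both are submodular penalties. Indeed, for $\gamma\ge0$ the function
$$X\mapsto\min\{|X|,|X\cap T_i|+\gamma\}=|X\cap T_i|+\min\{|X\setminus T_i|,\gamma\}$$
is nondecreasing and submodular, and truncation preserves these properties. So does composition with $S\mapsto S_i$, since $(S\cup S')_i=S_i\cup S'_i$ and $(S\cap S')_i\subseteq S_i\cap S'_i$.

**Lemma 7.** *Suppose that an algorithm makes at most $Q$ queries on these instances and is an $(a,\kappa,b)$-approximation on them. If*
$$(Q+1)(L+1)e^{-2\sigma^4M}\le\sigma,\tag{6}$$
*then*
$$a\ge b\Bigl(1+L-\frac L\Delta\Bigr)-(b-1)\Delta^L-\frac{2\kappa(L+1)\Delta}\Lambda-(b+2)\sigma\Delta^L.\tag{7}$$

*Proof.* First, every solution costs at least $M(\Delta^L-\sigma)$ under $h_0$. To see this, let $S$ be its rejected set. If $|S_i|\ge\sigma M$ for all $i$, the penalty is $M\Delta^L$. Otherwise, let $t$ be the largest index with $|S_t|<\sigma M$. The greater depths contribute a penalty of $M(\Delta^L-\Delta^t)$. At least $M(\Delta^t-\sigma)$ nodes of depth $t$ have all their clients served. By Property 2, each of them has an open unit-cost facility below it or pays at least 1 for connections. Their subtrees are disjoint, so these costs add up, and the claim follows.

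Second, fix $S$ and $i$, and fix $X\subseteq S_i$ of size $s=\min\{|S_i|,\sigma M\}$. If the $i$-th terms of $h_T(S)$ and $h_0(S)$ differ, then
$$|X\cap T_i|<s-(1-\Delta^{-i})\sigma M-\sigma^2M\le s\Delta^{-i}-\sigma^2M.$$
The left side is a sum of $M$ independent indicator variables, one per tree, and has mean $s\Delta^{-i}$. By Hoeffding's inequality [13], such a sum falls $\xi$ or more below its mean with probability at most $e^{-2\xi^2/M}$. Hence
$$\Pr[h_T(S)\ne h_0(S)]\le(L+1)e^{-2\sigma^4M}.$$

Now fix the random bits of the algorithm and run it on $h_0$. Its queries and its rejected set do not depend on $T$. By (6), with probability at least $1-\sigma$ the function $h_T$ agrees with $h_0$ on all these sets. In that event the run on $h_T$ returns the same solution at the same cost. Averaging over the random bits, for some $T$ the expected cost on $h_T$ is at least
$$(1-\sigma)M(\Delta^L-\sigma)\ge M(1-2\sigma)\Delta^L.\tag{8}$$

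Finally, open the facilities at the chosen leaves, serve the nodes in $\bigcup_iT_i$, and reject all other clients. By Property 1 and the definition of $h_T$, this solution has $F^*=M$, $C^*\le2M(L+1)\Delta/\Lambda$ and
$$P^*\le M\sum_{i=0}^Lw_i(1-\Delta^{-i}+\sigma)=M\Bigl((1+\sigma)\Delta^L-1-L+\frac L\Delta\Bigr).$$
Comparing $aF^*+\kappa C^*+bP^*$ with (8) gives (7). ∎

**Theorem 8.** *Fix $k\ge1$. Consider a randomized $(a,\kappa,b)$-approximation for the $k$-LFLP with submodular penalties on the real line that makes polynomially many value queries.*

*(i) If $a$ and $b>1$ are constants and $\kappa=n^{o(1)}$, then $a\ge\varphi(b)$.*

*(ii) If $b=1$ and $2\le\kappa\le\ln n$, then $a=\Omega(\ln n/\ln\kappa)$. If also $\kappa\to\infty$, then $a\ge(1-o(1))\ln n/\ln\kappa$.*

*(iii) If $b=1$, then $\max\{a,\kappa\}\ge(1-o(1))\ln n/\ln\ln n$.*

*Proof.* (i) Fix $L$ and an integer $1/\sigma$. Take $\Delta=2$ and $\Lambda=M$, and let $M\to\infty$ through multiples of $1/\sigma$. Both $n$ and $Q$ are polynomial in $M$. Hence (6) eventually holds and $\kappa/\Lambda\to0$. By (7),
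$$a\ge b(1+L/2)-(b-1)2^L-(b+2)\sigma2^L.$$
Let $\sigma\to0$, maximize over $L$, and use (1).

(ii) Fix $\Delta\ge4$. Given $n$, put
$$\Lambda=\lceil2\Delta^2\kappa\rceil,\qquad L=\Bigl\lfloor\frac{\ln(n/2)}{\ln(\Delta^6\Lambda)}\Bigr\rfloor,\qquad\sigma=\Delta^{-L},\qquad M=\Delta^{5L}.$$
There are at most $2(\Delta^6\Lambda)^L\le n$ clients. Bring the number up to $n$ with clients that the penalty ignores; this does not affect Lemma 7.

Since $L=\Omega(\ln n/\ln\ln n)$, we have $\sigma^4M=\Delta^L=\omega(\ln n)$. The quantities $Q$, $L$ and $1/\sigma$ are polynomially bounded in $n$, so (6) holds for large $n$. By (7),
$$a\ge1+L-\frac L\Delta-\frac{L+1}\Delta-3\ge\Bigl(1-\frac2\Delta\Bigr)L-3.$$
Taking $\Delta=4$ proves the first claim. If $\kappa\to\infty$, then $L=(1-o(1))\ln n/\ln\kappa$ for each fixed $\Delta$. The second claim follows because $\Delta$ is arbitrary.

(iii) For those $n$ with $\kappa>\ln n$ there is nothing to prove. For the others, the guarantee also holds with $\kappa=\ln n$, and the bound from (ii) applies. ∎

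## 5 Multilevel Facility Location Problem with Linear Penalties

With linear penalties the rejections need not be coordinated. Each client can compare its penalty with its cheapest open path after the paths have been opened. It therefore suffices to preserve the distribution of each client's connection cost.

**Lemma 9.** *Suppose that paths are opened at random so that, for all $j$ and $0<\theta\le x_j$, client $j$ has an opened path of cost at most $\kappa\rho_j(\theta)$ with probability at least $\theta$. If every client takes the cheaper of connection and rejection, the expected connection and penalty costs total at most $\kappa\bar C+\bar P$.*

*Proof.* Let $X_j$ be the least connection cost of $j$ to an opened path, with $X_j=\infty$ if there is none. Its quantile function $G_j$ satisfies $G_j(\theta)\le\kappa\rho_j(\theta)$ for $\theta\le x_j$. Hence
$$\mathbb E\min\{X_j,q_j\}=\int_0^1\min\{G_j(\theta),q_j\}\,d\theta\le\kappa\int_0^{x_j}\rho_j(\theta)\,d\theta+q_jz_j.$$
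Sum over $j$, using (4) and $\bar P=\sum_jq_jz_j$. ∎

This already removes the tradeoff between facility and penalty factors. Order the hubs so that every member of the family $\mathcal L$ of Lemma 3 is consecutive, and lay half-open intervals of lengths $y_u$ end to end. Draw $\omega$ uniformly from $[0,1)$, and open $p(u)$ when the interval of $u$ meets $\omega+\mathbb Z$. Hub $u$ is chosen with probability $y_u$, and each $A\in\mathcal L$ contains a chosen hub with probability $\min\{1,y(A)\}$. Lemmas 1, 3 and 9, with weights $(1,28,1)$, give a $(1+\delta,28,1)$-approximation. By Theorem 8, facility factors arbitrarily close to 1 require $b\ge2$ for submodular penalties.

To reach connection factor 3, we combine independent sampling with clustering at a random filtering level, two devices from [7, 18]. We choose the distribution of the level so that the probability that both fail is at most $1-\theta$.

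**Algorithm 3**

**Step 1.** Choose a rational $a\ge e$ and $\eta$ with $(1+\eta)^2a\le e+\delta$. Solve (3) with weights $(a,3,1)$.

**Step 2.** Sample each hub $u$ independently with probability $y_u$, and open $p(u)$ for the sampled hubs.

**Step 3.** Independently, draw $\beta\in(0,1]$ with density $te^t$.

**Step 4.** Scan the clients with $x_j\ge\beta$ in nondecreasing order of $\rho_j(\beta)$. Select $j$ if $N_j(\rho_j(\beta))$ is disjoint from the balls of the clients already selected. For each selected $j$, open $p(j,u)$ for a hub $u$ of least price in its ball.

**Step 5.** Let each client take the cheaper of connection and rejection.

**Theorem 10.** *For every $\delta>0$, Algorithm 3 is an $(e+\delta,3,1)$-approximation for the $k$-LFLP with linear penalties. It can be derandomized in polynomial time.*

*Proof.* Step 2 has expected cost at most $\bar F$. The balls selected in Step 4 are disjoint and have mass at least $\beta$, so that step costs at most $\bar F/\beta$. Since $\mathbb E[1/\beta]=\int_0^1e^t\,dt=e-1$, the expected facility cost is at most $e\bar F$.

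Fix $j$ and $0<\theta\le x_j$, and put $t=\rho_j(\theta)$. Each of the following two events gives $j$ an opened path of cost at most $3t$.

- Step 2 samples some $u\in N_j(t)$. Then $c_{j,p(u)}\le3d_{ju}\le3t$ by (2).
- We have $\beta\le\theta$. Then the ball of $j$ in Step 4 meets the ball of a selected client $j'$ with $\rho_{j'}(\beta)\le\rho_j(\beta)\le t$. By (2), $c_{jj'}\le2t$, and the path opened by $j'$ costs $j$ at most $3t$.

By (4), the first event fails with probability at most $e^{-y(N_j(t))}\le e^{-\theta}$. The second fails with probability $\int_\theta^1se^s\,ds=(1-\theta)e^\theta$. The events are independent, so both fail with probability at most $1-\theta$. Lemma 9 now bounds the expected total cost by $e\bar F+3\bar C+\bar P$, and Lemma 1 gives the guarantee.

For the derandomization, note that Step 4 changes only when $\beta$ crosses some $x_j$ or a breakpoint of some $\rho_j$. We can thus try all its outcomes. For each outcome, consider the sum of the prices of the hubs used in Steps 2 and 4 and the terms $\min\{X_j,q_j\}$, where $X_j$ counts only the paths named in those steps. This sum is at least the cost of the solution, and it is the quantity whose expectation we bounded above. Its conditional expectations can be computed by sorting these paths for each client. The choices in Step 2 can therefore be fixed one at a time without increasing the expectation. ∎

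*Remark.* For submodular penalties and $b>1$, one may reject $S_\theta$ as in Lemma 2 and run Step 4 with $\beta=\theta$. The facility cost is at most $\bar F/\theta$, and each served client pays at most $3\rho_j(\theta)$. With the corresponding weights in (3), this is a $(b\ln\frac b{b-1}+\delta,\,3b,\,b)$-approximation. We do not know the least connection factor that is compatible with the optimal facility factor $\varphi(b)$.
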